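# The pathwise cost of Moreau–Langevin diffusions with non-convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal Langevin samplers replace a penalty by its Moreau envelope and discretize the resulting diffusion. Luu, Fadili and Chesneau proved that the Euler scheme converges pathwise without convexity, with order 1/2 when the proximal mapping is Lipschitz continuous. We determine how the cost of such a guarantee depends on the dimension $p$ and on the Lipschitz constant $K$ of that mapping. Fix the smoothing parameter and the time horizon, consider penalties within $O(p)$ of a quadratic and starting points of norm $O(\sqrt p)$, and let $d=\min\{K,p\}$ be large. For a suitable penalty and starting point, every method based on adaptive point evaluations of the Brownian motion needs $\exp(d/(\log d)^{O(1)})$ evaluations to reach mean error $\sqrt p/d^2$ at the final time. The Euler scheme always reaches this error in $\exp(O(d))$ steps. The lower bound concerns trajectories, not their laws.

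**Keywords** Langevin diffusion · Moreau envelope · Strong approximation · Lower bounds · High dimension

## 1 Introduction

### 1.1 Problem statement

Let $H:\mathbb R^p\to\mathbb R$ be a penalty, possibly non-smooth and non-convex. Its Moreau envelope and proximal mapping are

$$V(x)=\min_w\Big\{H(w)+\frac{|w-x|^2}{2\gamma}\Big\},\qquad P(x)=\operatorname*{Argmin}_w\Big\{H(w)+\frac{|w-x|^2}{2\gamma}\Big\}.$$

After rescaling space and time we may take $\gamma=1/2$, and we do so throughout. When $P$ is single-valued, the Langevin diffusion for the density proportional to $e^{-V}$ is

$$dL(t)=\psi(L(t))\,dt+dW(t),\qquad L(0)=l_0,\qquad \psi=-\tfrac12\nabla V=P-\mathrm{Id}.\tag{1}$$

We consider it on a fixed interval $[0,T]$. Its Euler approximation $L^\delta$ solves the same equation with drift $\psi(L^\delta(\underline t))$, where $\underline t=\delta\lfloor t/\delta\rfloor$.

Luu et al (2021, Theorem 1) show that, under growth conditions, $\mathbb E\sup_{t\le T}|L^\delta(t)-L(t)|\to0$ if $P$ is locally Lipschitz. The rate is $\delta^{1/2}$ if $P$ is $K$-Lipschitz. They do not track the constant, and Gronwall's lemma gives one that is exponential in $K$. We ask whether a better analysis, or a better algorithm, can make it polynomial in $K$ and $p$.

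### 1.2 The role of the Moreau envelope

There is a reason to hope so. Every Moreau envelope satisfies $\nabla^2V\preceq\gamma^{-1}\mathrm{Id}$, however large $K$ is. In particular, one cannot produce a hard instance by speeding up a chaotic system of fixed dimension, since this violates the one-sided bound. Theorem 2 below confirms that in fixed dimension the cost is bounded uniformly in $K$. Any obstruction must use the dimension.

### 1.3 Contributions and relation to prior work

We work under the normalization (**H.1**) of Section 2, with $d=\min\{K,p\}$ large. Our results are as follows.

- For some penalty and starting point, every adaptive method using $\exp(d/(\log d)^{O(1)})$ point evaluations of $W$ misses $L(T)$ by at least $\sqrt p/(d(\log d)^{O(1)})$ on average (Theorem 1). If $K\ge p$, such methods approximate the path $t\mapsto P(L(t))$ no better than the zero function does, up to a power of $\log p$.
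- For every locally Lipschitz $P$, the mean Euler error is at most $e^{Cp}\delta^{1/C}$, where $C$ depends only on $T$ (Theorem 2).
- Hence the worst-case cost of the accuracy $\sqrt p/d^2$ is $\exp(d^{1+o(1)})$ (Corollary 1).

Moreau-regularized samplers originate in (Pereyra, 2016; Durmus et al, 2018). Recent analyses treat convex penalties (Xin and Zhang, 2026) and differences of convex functions (Luu and Wang, 2026). They give upper bounds on errors in law. Exponential lower bounds for non-log-concave sampling (He and Zhang, 2025) count queries to an unknown potential. Here the method knows $H$ completely.

Lower bounds for pathwise approximation are surveyed in (Müller-Gronbach and Yaroslavtseva, 2024). For non-degenerate additive noise, they identify polynomial rates for scalar equations (Müller-Gronbach and Yaroslavtseva, 2023; Ellinger et al, 2025). The closest super-polynomial bounds are those of Jentzen et al (2016) and, for adaptive methods, Yaroslavtseva (2017). They hold in fixed dimension and use degenerate noise and a drift that is not globally Lipschitz. Our equation has identity noise and a gradient drift with Lipschitz constant $O(p)$. We know of no earlier pathwise lower bound for (1) that is super-polynomial in $p$.

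Several ingredients are borrowed.

- The final step is the coupling of noise of Müller-Gronbach and Yaroslavtseva (2023).
- Lemma 1 is a quantitative variant of the instability of potential Brownian flows in high dimension (Le Jan, 1985; Baxendale and Harris, 1986). It uses perturbed test functions (Papanicolaou et al, 1977) and negative moments of tangent vectors (Baxendale and Stroock, 1988).
- Lemma 4 uses smooth convex interpolation (Taylor et al, 2017; Azagra and Mudarra, 2017).

The main new step is to run such an unstable system inside a Moreau envelope on $\mathbb R^d$, at a speed almost linear in $d$.

### 1.4 Paper organization

Section 2 fixes the assumptions and the model of computation. Section 3 constructs the penalty. Section 4 states the lower and upper bounds. All proofs are in Section 5.

## 2 Notations and Preliminaries

**Norms and constants** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The constants $c,C>0$, those implicit in $O(\cdot)$, and the threshold in "$d$ large" depend only on $T$.

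**Penalties** We use the following assumptions, where $K\ge1$.

(**H.1**) $H$ is lower semicontinuous, $|w|^2\le H(w)\le|w|^2+50p$ for all $w$, and $|l_0|\le2\sqrt p$.

(**H.2**) $P$ is single-valued and locally Lipschitz continuous.

(**H.3**) $P$ is $K$-Lipschitz continuous.

Under (**H.1**)–(**H.2**), $P$ is the gradient of the convex function $(|x|^2-V(x))/2$, so it is monotone. Comparing with $w=0$ in the definition of $V$ gives

$$|P(x)|^2+|\psi(x)|^2\le V(x)\le|x|^2+50p.\tag{2}$$

Thus all the hypotheses of (Luu et al, 2021, Theorem 1) hold, with zero loss and with the identity as analysis operator and as metric. By (2) and Gronwall's lemma,

$$|L(t)|+|L^\delta(t)|\le C\Big(\sqrt p+\sup_{s\le t}|W(s)|\Big),\qquad t\le T.\tag{3}$$

**Definition 1 (Method)** A method observes $W(t_1),W(t_2),\dots$ at times in $[0,T]$, stops after finitely many observations, and returns an output. Each time $t_i$, the decision to stop, and the output are measurable functions of the earlier observations and of an independent random seed. These functions may depend on $(H,l_0)$ in any way. The *cost* is the expected number of observations.

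## 3 A penalty with unstable Langevin dynamics

We build a map $F:\mathbb R^d\to\mathbb R^m$, with $m$ of order $\log d$, that turns Brownian motion into an approximate Ornstein–Uhlenbeck process. The restoring force of this process comes from the Itô term, so it needs no curvature in the potential. We cancel that force by pushing up the gradient of a convex function of $F$. What remains is a prescribed unstable diffusion on $\mathbb R^m$.

### 3.1 An unstable system in low dimension

**Lemma 1** *There is an absolute constant $c_0\ge1$ with the following property. Let $\alpha\ge1$ be an integer, $m=6(\alpha+2)$ and $Q=m^{c_0}$. There exist a smooth function $U$ on $\mathbb R^m$ with $\|D^jU\|\le1/8$ for $0\le j\le3$, and a smooth function $\Psi$ on $\mathbb R^m\times(\mathbb R^m\setminus\{0\})$, such that*

$$\tfrac12|v|^{-\alpha}\le\Psi(y,v)\le2|v|^{-\alpha},\qquad \|D_y^iD_v^j\Psi\|\le Q|v|^{-\alpha-j}\quad(i+j\le2),\tag{4}$$

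$$\tfrac12\Delta_y\Psi+\langle\nabla U(y),\nabla_y\Psi\rangle+\langle\nabla^2U(y)v,\nabla_v\Psi\rangle\le-\Psi/Q.\tag{5}$$

The operator in (5) generates the diffusion with drift $\nabla U$ together with its tangent vector $v$. Thus (5) says that a high negative moment of $|v|$ decays exponentially.

### 3.2 Embedding by Poisson shot noise

For $d$ large, take $\alpha=\lceil\log d\rceil$ in Lemma 1 and set

$$B=Q^8,\quad \eta=B^{-3/2},\quad \omega=B^5,\quad \beta=B^{-6},\quad M=B^{36},\quad r=M^{-5},\quad \nu=d/M^3 .$$

Note that $M=(\log d)^{O(1)}$. We use the rescaled variables $\xi=\sqrt\nu\,x$ and $s=\nu t$.

**Profiles** Fix a smooth function $\chi$, compactly supported in $(1,2)$, with $\int\chi^2e^{-h}dh=2$. Fix a smooth function $f$ that vanishes on $(-\infty,0]$, with $0\le f''\le1$, $f''=1$ on $[1,2]$ and $f''=0$ on $[3,\infty)$. For $h<d/2$ put

$$u(h)=\chi(h)\sin(\omega h),\qquad \rho(h)=(1-2h/d)^{d/2-1}e^{2\beta f(h)}.$$

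**The field** Let $\Pi_1,\dots,\Pi_m$ be independent homogeneous Poisson processes on $\mathbb R^d$, each with $M$ points on average in a ball of radius $\omega d$. Let $\Pi$ be their union. The *height* of $a\in\Pi$ at $\xi$ is

$$h_a(\xi)=\frac12\Big(d-\frac{|\xi-a|^2}{d\omega^2}\Big).$$

For $g$ supported in $[1,2]$, let

$$\Lambda_j[g](\xi)=M^{-1/2}\Big(\sum_{a\in\Pi_j}g(h_a(\xi))-M\int g\rho\Big).$$

Define $F=(\Lambda_j[u])_{j\le m}$, $J=DF$, and

$$\Phi(y)=\tfrac12\big(\tfrac12-\eta\big)|y|^2+U(y),\qquad \varphi_1=\beta\sum_{a\in\Pi}f(h_a),\qquad \varphi=\Phi(F)+\varphi_1 .$$

All sums are locally finite, and $\frac13\mathrm{Id}\preceq\nabla^2\Phi\preceq\frac58\mathrm{Id}$. The drift that we want to realize, its generator and its reversible measure are

$$b(\xi)=\nabla\varphi(\xi)-\frac{\xi}{2\nu},\qquad \mathcal G=\tfrac12\Delta+\langle b,\nabla\rangle,\qquad \mu=e^{2\varphi}\,\mathcal N(0,\nu\,\mathrm{Id}).$$

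**Good points** Introduce

$$\mathcal L_0u=\frac{(1-2h/d)u''-u'}{2\omega^2},\qquad \mathcal Lu=\mathcal L_0u+\frac{\beta(1-2h/d)f'u'}{\omega^2},$$

$$g_1=\omega^{-2}(1-2h/d)(u')^2,\qquad g_2=\omega(\mathcal Lu+u/2).$$

Say that $a$ is *near* $\xi$ if $h_a(\xi)>-1$. Let $G_0$ be the set of $\xi$ with the following four properties.

(**G.1**) $|\xi|\le2\sqrt{\nu d}$, and each $\Pi_j$ has at most $4M$ points near $\xi$.

(**G.2**) The vectors $\xi$ and $a-\xi$, for $a$ near $\xi$, are non-zero, and their pairwise cosines are at most $d^{-1/4}$ in modulus.

(**G.3**) $|\Lambda_j[g_i](\xi)|\le B^2$ for $i=1,2$ and all $j$.

(**G.4**) $|F(\xi)|\le B$.

Let $G=\{\xi:\operatorname{dist}(\xi,G_0)<3r\}$.

**Lemma 2** *For $d$ large and every locally finite configuration, the following hold.*

*(i) Within distance 1 of $G_0$, we have $\|D^kb\|\le M^2$ for $k=0,1,2$.*

*(ii) On $G$, we have*

$$|F|^2\le B^2+1,\quad |\nabla\varphi|\le B^8,\quad \|Db\|_{\rm HS}\le B^{5/2},\quad |\mathcal GF-\nabla U(F)|\le2B^{-1/2},$$

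*and each of the following has norm at most $B^{-4}$:*

$$JJ^\top-\mathrm{Id},\qquad D^2F,\qquad \mathcal GJ+J/2,\qquad Db-J^\top\nabla^2\Phi(F)J.$$

*(iii) For $\xi\in G$ and every $\xi'\in\mathbb R^d$,*

$$\varphi(\xi')\ge\varphi(\xi)+\langle\nabla\varphi(\xi),\xi'-\xi\rangle-|\xi'-\xi|^2/(4\nu).$$

**Lemma 3** *For $d$ large, some locally finite configuration satisfies $0<\mu(G_0)<\infty$ and $\mu(G\setminus G_0)\le d^{-10}\mu(G_0)$.*

We fix such a configuration.

### 3.3 The penalty

The global inequality in Lemma 2(iii) allows us to realize $b$ through a proximal mapping.

**Lemma 4** *For $d$ large, there is a function $H_d$ on $\mathbb R^d$ such that $|w|^2\le H_d(w)\le|w|^2+50d$ and $H_d+(1-1/d)|\cdot|^2$ is convex. Its proximal mapping is single-valued and $d$-Lipschitz, and*

$$P(x)-x=\sqrt\nu\,b(\sqrt\nu\,x)\qquad\text{whenever }\sqrt\nu\,x\in G.$$

### 3.4 Sensitivity to one Brownian bridge

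Put $N=\lfloor\exp(\nu T/(16\alpha Q))\rfloor$. Divide $[0,T/2]$ into $N$ equal intervals, and choose one of them, $\mathcal I$, uniformly and independently of $W$. Obtain $W'$ from $W$ by replacing its bridge over $\mathcal I$ with an independent Brownian bridge. Then $W'$ is a Brownian motion that equals $W$ outside the interior of $\mathcal I$. Let $L'$ solve (1) with $W'$ in place of $W$.

**Proposition 1** *For $d$ large and $H=H_d$, there is a starting point $x_0$ with $|x_0|\le2\sqrt d$ such that, with probability at least $3/4$,*

$$|L(T)-L'(T)|\ge e^{-T}r/\sqrt\nu\qquad\text{and}\qquad \sup_{t\le T}|P(L(t))-P(L'(t))|\ge r^2\sqrt\nu .$$

## 4 The cost of pathwise approximation

### 4.1 Lower bound

**Theorem 1** *There are an absolute constant $c_1$ and a threshold $d_0=d_0(T)$ with the following property. For all integers $d_0\le d\le p$, there is a pair $(H,l_0)$ satisfying* (**H.1**)–(**H.3**) *with $K=d$ for which every method of cost at most $\exp(d/(\log d)^{c_1})$ obeys these bounds.*

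*(i) If its output is a vector $\widehat L$, then*

$$\mathbb E|\widehat L-L(T)|\ge\frac{\sqrt p}{d\,(\log d)^{c_1}}.$$

*(ii) If its output is a continuous path $\widehat P$, then*

$$\mathbb E\sup_{t\le T}|\widehat P(t)-P(L(t))|\ge\frac{\sqrt d}{(\log d)^{c_1}}.$$

Take $d=p$. By (i), no family of methods of cost $n$ has an error bound that is a polynomial in $(p,K)$ times a negative power of $n$. The bound in (ii) is then optimal up to the logarithmic factor, since $\widehat P=0$ has error $O(\sqrt p)$ by (2) and (3).

### 4.2 Upper bound

**Theorem 2** *Assume* (**H.1**)–(**H.2**), *let $0<\delta\le1$, and put $\mathcal E=\sup_{t\le T}|L^\delta(t)-L(t)|$. Then*

$$\mathbb P\big(\mathcal E>e^{Cq}\sqrt\delta\big)\le3e^{-q}\quad\text{for all }q\ge p,\qquad\text{and}\qquad \mathbb E\,\mathcal E\le e^{Cp}\delta^{1/C}.$$

*If* (**H.3**) *also holds, then $\mathbb E\,\mathcal E\le e^{CK}\sqrt{p\delta}$.*

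The last bound is the classical one. The first two involve no Lipschitz constant, and they give a rate in the locally Lipschitz case.

**Corollary 1** *Let $K,p$ be integers with $d=\min\{K,p\}$ large. Let $n(p,K)$ be the infimum of the numbers $n$ such that every pair satisfying* (**H.1**)–(**H.3**) *admits a method of cost at most $n$ with $\mathbb E|\widehat L-L(T)|\le\sqrt p/d^2$. Then*

$$\frac d{(\log d)^{c_1}}\le\log n(p,K)\le Cd .$$

We do not know whether the logarithmic factor can be removed.

**Remark 1** If $H+\frac\lambda2|\cdot|^2$ is convex, (Luu et al, 2021, Lemma 6) allows any $\gamma<1/\lambda$ and gives $K=(1-\gamma\lambda)^{-1}$. Our examples have $\gamma\lambda=1-1/d$, near the end of this range. When $\gamma\lambda\le1/2$, we have $K\le2$ and the cost is polynomial.

**Remark 2** Approximating the law of $L$ is much cheaper. Under (**H.1**)–(**H.3**), the Girsanov argument of Dalalyan and Tsybakov (2012) bounds the relative entropy of the law of $L^\delta$ with respect to that of $L$ by

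$$\tfrac12\,\mathbb E\int_0^T|\psi(L^\delta(t))-\psi(L^\delta(\underline t))|^2dt\le CK^2p\delta .$$

So Theorem 1 is not a lower bound for sampling. It shows that polynomial guarantees for this class cannot be derived from the pathwise error.

## 5 Proofs

**Proof of Lemma 1** Apply Carathéodory's theorem to the tensors $(k^{\otimes2},k^{\otimes4})$, with $k\in\{\pm1\}^m$ and $k_1=1$. It gives a probability $(\pi_k)$ on at most $3m^4$ such vectors, with the same second and fourth moments as a uniform sign vector. For every unit vector $\theta$,

$$\sum_k\pi_k\langle k,\theta\rangle^2=1,\qquad \sum_k\pi_k\langle k,\theta\rangle^4\le3.$$

Let $U_1=\sum_k\sqrt{\pi_k}\cos\langle k,y\rangle$ and $X_k=\langle k,v\rangle\langle k,\nabla_v\rangle$. For $U=\varepsilon U_1$, the operator in (5) is $\frac12\Delta_y+\varepsilon\mathcal D$, where

$$\mathcal D=-\sum_k\sqrt{\pi_k}\,\big(\sin\langle k,y\rangle\,\langle k,\nabla_y\rangle+\cos\langle k,y\rangle\,X_k\big).$$

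Set $\Psi_0=|v|^{-\alpha}$ and $\Psi_1=(2/m)\mathcal D\Psi_0$. Since $|k|^2=m$, we have $\frac12\Delta_y\Psi_1=-\mathcal D\Psi_0$.

Distinct frequencies are never opposite, so only diagonal terms contribute to the mean $\bar\Psi$ of $\mathcal D\Psi_1$ over $y\in[0,2\pi]^m$. With $\theta=v/|v|$,

$$\begin{aligned}\bar\Psi&=\frac1m\sum_k\pi_k(X_k^2-mX_k)\Psi_0=\frac1m\sum_k\pi_k\langle k,v\rangle^2\,\nabla^2\Psi_0[k,k]\\&=-\alpha\Psi_0\Big(1-\frac{\alpha+2}m\sum_k\pi_k\langle k,\theta\rangle^4\Big)\le-\frac12\Psi_0 .\end{aligned}$$

Solve $\frac12\Delta_y\Psi_2=\bar\Psi-\mathcal D\Psi_1$ one Fourier mode at a time, and let $\Psi=\Psi_0+\varepsilon\Psi_1+\varepsilon^2\Psi_2$. Then

$$(\tfrac12\Delta_y+\varepsilon\mathcal D)\Psi=\varepsilon^2\bar\Psi+\varepsilon^3\mathcal D\Psi_2 .$$

Non-zero integer frequencies have norm at least 1. Hence $\Psi_1$, $\Psi_2$ and $\mathcal D\Psi_2$ are sums of $m^{O(1)}$ terms with coefficients of size at most $m^{O(1)}$. Each term is a sine or cosine of frequency at most $3\sqrt m$, multiplied by the result of applying at most three operators $X_k$ to $\Psi_0$.

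These functions are homogeneous of degree $-\alpha$ in $v$. On $|v|=1$, they and their first two derivatives are at most $m^{O(1)}$, with absolute exponents. The same is true of $\Psi_0$, and of $U_1$ up to its third derivative. Take $\varepsilon$ to be a sufficiently negative fixed power of $m$. Then $U$ satisfies the required bounds, $\frac12\Psi_0\le\Psi\le2\Psi_0$, and the last display is at most $-\varepsilon^2\Psi/8$. A large $c_0$ now gives (4) and (5). □

**Proof of Lemma 2** We first record properties of the profiles. We have $u^{(k)}=O(\omega^k)$ for $k\le3$, and $u''+\omega^2u=2\omega\chi'\cos(\omega h)+\chi''\sin(\omega h)$. Hence

$$g_1,\ g_2,\ (\mathcal L_0u+u/2)'=O(1),\qquad g_1',\ g_2'=O(\omega).\tag{6}$$

On $[1,2]$ we have $\rho=e^{-h}(1+O(\beta))$. Moreover $2\omega^2\rho\,\mathcal Lu=((1-2h/d)\rho u')'$. Integration by parts therefore gives

$$\int u^2\rho=1+O(1/\omega),\qquad \int g_1\rho=1+O(1/\omega),\qquad \int(\mathcal Lu)\rho=0.\tag{7}$$

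Let $e_a=\omega\nabla h_a=(a-\xi)/(d\omega)$. Then

$$|e_a|^2=1-2h_a/d,\qquad \nabla^2h_a=-\mathrm{Id}/(d\omega^2),\qquad \tfrac12\Delta(u\circ h_a)=(\mathcal L_0u)(h_a).$$

Only points with $h_a(\xi)>0$ contribute to our sums. Call them *active*.

(i) Let $|\xi-\xi_0|\le1$ with $\xi_0\in G_0$. An active point satisfies $|a-\xi_0|<\omega d+1$, so it is near $\xi_0$. Thus each $\Pi_j$ has at most $4M$ active points.

The derivatives of orders 1 to 3 of $u\circ h_a$ and $f\circ h_a$ are $O(1)$. So $F$ and its first three derivatives are $O(\sqrt{mM})$, and the first three derivatives of $\varphi$ are $O((mM)^{3/2})$. Finally $|\xi|/\nu=O(M^{3/2})$. This proves (i).

(ii) Now let $|\xi-\xi_0|<3r$. By the same count and (6), $F$ and the $\Lambda_j[g_i]$ change by $O(r\sqrt{mM})$ between $\xi_0$ and $\xi$. Thus $|F|^2\le B^2+1$, $|\nabla\Phi(F)|\le B$ and $|\Lambda_j[g_i]|\le2B^2$.

Call a quantity *negligible* if it is $O(M^Cd^{-1/4})$. Such a quantity is eventually smaller than every fixed negative power of $M$. By (**G.1**)–(**G.2**), the numbers $\langle e_a,e_{a'}\rangle$ for distinct active points, and $\langle e_a,\xi\rangle/\nu$, are negligible. The Gram matrix of the active $e_a$ therefore has norm at most 2, which gives

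$$\Big|\sum c_ae_a\Big|^2\le2\sum c_a^2,\qquad \Big\|\sum c_ae_ae_a^\top\Big\|\le2\max|c_a|.\tag{8}$$

The off-diagonal entries of $JJ^\top$ are negligible. Its diagonal entries are $\int g_1\rho+\Lambda_j[g_1]/\sqrt M$. By (7), $\|JJ^\top-\mathrm{Id}\|=O(1/\omega)$. By (8),

$$\|\nabla^2F_j\|=O(M^{-1/2}),\qquad |\nabla\varphi_1|=O(\beta\sqrt{mM}/\omega)=O(\sqrt m\,B^7).$$

Since $m\le B^{1/8}$, the claims on $JJ^\top$, $D^2F$ and $\nabla\varphi$ follow.

Next,

$$Db-J^\top\nabla^2\Phi(F)J=\sum_j\partial_j\Phi(F)\nabla^2F_j+\nabla^2\varphi_1-\frac{\mathrm{Id}}{2\nu}=\sum_ac_ae_ae_a^\top+c'\,\mathrm{Id},$$

with $c_a=O(B/\sqrt M+\beta/\omega^2)=O(B^{-16})$ and $c'=O(M^3/d)$. By (8), this matrix has norm $O(B^{-16})$. The sum over $a$ has rank at most $4mM$, and $J$ has rank $m$. Hence $\|Db\|_{\rm HS}=O(\sqrt m\,B^2)\le B^{5/2}$.

Up to negligible terms,

$$\mathcal GF_j=M^{-1/2}\sum_{a\in\Pi_j}(\mathcal Lu)(h_a)+(JJ^\top\nabla\Phi(F))_j .$$

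By the last identity in (7), the first term equals $-F_j/2+\Lambda_j[g_2]/\omega$. Therefore

$$\mathcal GF=\nabla U(F)-\eta F+O(\sqrt m\,B^2/\omega),$$

which gives the claim on $\mathcal GF$.

Finally,

$$\mathcal G\nabla F_j+\tfrac12\nabla F_j=\frac1{\omega\sqrt M}\sum_{a\in\Pi_j}(\mathcal L_0u+u/2)'(h_a)\,e_a+\nabla^2F_j\,\nabla\varphi-\frac{\nabla^2F_j\,\xi}{2\nu}.$$

The first term is $O(1/\omega)$ by (6) and (8). The second is $O(B^{-10})$, and the third is negligible. So $\|\mathcal GJ+J/2\|=O(\sqrt m/\omega)\le B^{-4}$.

(iii) Freeze $\xi\in G$ and define $\kappa_j=M^{-1/2}\partial_j\Phi(F(\xi))\,u+\beta f$. On $[1,2]$ we have $\kappa_j''\ge B^{-6}-CB^{-7}\ge0$, and elsewhere $\kappa_j=\beta f$. So $\kappa_j$ is convex and $0\le\kappa_j'\le3\beta$. Convexity of $\Phi$, and then of $\kappa_j$, gives

$$\begin{aligned}\varphi(\xi')-\varphi(\xi)&\ge\sum_j\sum_{a\in\Pi_j}\big[\kappa_j(h_a(\xi'))-\kappa_j(h_a(\xi))\big]\\&\ge\langle\nabla\varphi(\xi),\xi'-\xi\rangle-\frac{|\xi'-\xi|^2}{2d\omega^2}\sum_j\sum_{a\in\Pi_j}\kappa_j'(h_a(\xi)).\end{aligned}$$

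The last double sum is at most $12\beta mM\le M$, and $M/(2d\omega^2)\le1/(4\nu)$. □

**Proof of Lemma 3** Draw $\xi\sim\mathcal N(0,\nu\,\mathrm{Id})$ independently of $\Pi$. The number $Z_0=\mathbb E[e^{2\varphi_1(\xi)}\mid\xi]$ is finite, and it is constant by translation invariance. Let $\widetilde{\mathbb P}$ be the law with density $e^{2\varphi_1(\xi)}/Z_0$.

Under $\widetilde{\mathbb P}$, the law of $\xi$ is unchanged. Given $\xi$, the $\Pi_j$ are independent Poisson processes. Their heights have intensity $M\rho(h)\,dh$, and the directions of the vectors $a-\xi$ are independent and uniform, independently of the heights.

We have $\int_{-1}^{d/2}\rho\le3$ for $d$ large. Gaussian and Poisson tail bounds show that (**G.1**) fails with probability at most $e^{-cd}+me^{-cM}$. Given (**G.1**), the spherical cap bound shows that (**G.2**) fails with probability at most $C(mM)^2e^{-\sqrt d/2}$. By (6) and Bernstein's inequality for Poisson sums, (**G.3**) fails with probability at most $4me^{-cB^4}$. Together these probabilities are at most $e^{-B^3}$.

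For (**G.4**) we need the sharp Gaussian exponent. For a unit vector $\theta$, (7) gives

$$\log\widetilde{\mathbb E}\,e^{B\langle\theta,F\rangle}=\sum_jM\int\Big(e^{B\theta_ju/\sqrt M}-1-\frac{B\theta_ju}{\sqrt M}\Big)\rho\le\frac{B^2}2+1 .$$

Take a $(1/B)$-net of the unit sphere of $\mathbb R^m$ with at most $(3B)^m$ points. If $|F|>B$, some point of the net satisfies $B\langle\theta,F\rangle\ge B^2-1/2$. Hence

$$\widetilde{\mathbb P}(|F|>B)\le C(3B)^me^{-B^2/2}.$$

Let $A=\{|F|^2\le B^2+1\}$, which contains $G$ by Lemma 2. On $A$ we have $e^{-1/4}\le e^{2\Phi(F)}\le Ce^{(1/2-\eta)B^2}$. Since $\eta B^2=\sqrt B\ge m^4$,

$$\frac{\mathbb E\,\mu(A\setminus G_0)}{Z_0}=\widetilde{\mathbb E}\big[e^{2\Phi(F)};\,\xi\in A\setminus G_0\big]\le Ce^{B^2-B^3}+C(3B)^me^{-\sqrt B}\le d^{-11}.$$

In the same way, $1/2\le\mathbb E\,\mu(G_0)/Z_0<\infty$. So $d^{-10}\mu(G_0)-\mu(A\setminus G_0)$ has positive finite expectation, and it is positive and finite for some configuration. □

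**Proof of Lemma 4** Let $\Gamma=G/\sqrt\nu$ and $\Theta(x)=|x|^2/4+\varphi(\sqrt\nu\,x)$. Then $\nabla\Theta(x)=x+\sqrt\nu\,b(\sqrt\nu\,x)$. Lemma 2 has three consequences.

- On $\Gamma$, we have $|x|\le3\sqrt d$ and $|\nabla\Theta|\le2\sqrt d$.
- The graph of $\Theta$ lies above its tangent plane at each point of $\Gamma$.
- Within distance $4/\sqrt d$ of $\Gamma$, we have $\|\nabla^2\Theta\|\le1+\nu M^2\le d$.

By the first two, $\Theta$ oscillates by at most $12d$ on $\Gamma$. After adding a constant, $|\Theta|\le6d$ there.

For $x,y\in\Gamma$, put $y'=y-(\nabla\Theta(y)-\nabla\Theta(x))/d$, so that $|y'-y|\le4/\sqrt d$. Bound $\Theta(y')$ from below by the tangent plane at $x$, and from above by Taylor's formula at $y$. This gives

$$\Theta(y)\ge\Theta(x)+\langle\nabla\Theta(x),y-x\rangle+\frac{|\nabla\Theta(y)-\nabla\Theta(x)|^2}{2d}.\tag{9}$$

Define

$$g(w)=\sup_{y\in\Gamma}\Big\{\langle w,y\rangle-\Theta(y)+\frac{|w-\nabla\Theta(y)|^2}{2d}\Big\},\qquad \tilde g=\max\{|\cdot|^2,\ g+16d\},$$

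and $H_d=2\tilde g-|\cdot|^2$. For all $w$,

$$g(w)-|w|^2\le3\sqrt d\,|w|+6d+4-(1-1/d)|w|^2\le9d,$$

so $|w|^2\le H_d(w)\le|w|^2+50d$.

The function $\tilde g$ is $(1/d)$-strongly convex, which is the convexity claim. Since $P(x)$ is the set of minimizers of $\tilde g-\langle\cdot,x\rangle$, the map $P$ is single-valued and $d$-Lipschitz.

Let $x\in\Gamma$. Choosing $y=x$ shows that $\tilde g(w)-\langle w,x\rangle\ge16d-\Theta(x)$ for all $w$. At $w=\nabla\Theta(x)$, inequality (9) gives $g(w)=\langle w,x\rangle-\Theta(x)\ge|w|^2-16d$. The lower bound is therefore attained there, and $P(x)=\nabla\Theta(x)$. □

**Proof of Proposition 1** Put $\xi_s=\sqrt\nu\,L(s/\nu)$, define $\xi'_s$ likewise, and let $S=\nu T$. We keep the letters $W,W'$ for the rescaled Brownian motions. By Lemma 4, the rescaled drift equals $b$ on $G$. Write

$$z_s=\xi'_s-\xi_s,\qquad Y_s=F(\xi_s),\qquad v_s=J(\xi_s)z_s.$$

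Draw $\xi_0$ independently from the normalized restriction of $\mu$ to $G_0$. We show that the conclusion holds with probability $1-o(1)$ as $d\to\infty$, uniformly in $\mathcal I$. Averaging then provides a deterministic $\xi_0\in G_0$, and we take $x_0=\xi_0/\sqrt\nu$.

*Step 1: confinement.* Let $\sigma$ be the first time at which $\operatorname{dist}(\xi_s,G_0)\ge r$. The diffusion killed on leaving the bounded open set $G$ is $\mu$-symmetric and sub-Markovian. Hence, for each $s$,

$$\mathbb P(s<\sigma,\ \xi_s\notin G_0)\le\mu(G\setminus G_0)/\mu(G_0)\le d^{-10}.$$

The grid of mesh $d^{-2}$ in $[0,S]$ has $O(d^3)$ points. So, with probability $1-o(1)$, we have $\xi_s\in G_0$ at every grid time before $\sigma$. With probability $1-O(d^3e^{-cd})$, the path of $W$ stays within $2d^{-1/2}$ of its initial value on every cell. On these two events, $\sigma\le S$ would imply $r\le M^2d^{-2}+2d^{-1/2}$, which is false. Thus $\mathbb P(\sigma\le S)=o(1)$.

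*Step 2: the initial perturbation.* Let $[s_0,s_1]$ be the rescaled interval $\mathcal I$. Its length $\ell=S/(2N)$ is eventually smaller than every power of $1/d$, and $\ell\ge e^{-S/(16\alpha Q)}$.

With probability $1-o(1)$, we have $\sigma>s_0$ and both $W,W'$ stay within $d\sqrt\ell$ of $W_{s_0}$ on this interval. Both solutions then stay within $2d\sqrt\ell$ of $\xi_{s_0}$. Lemma 2(i) gives $z_s=W'_s-W_s+O(M^2d\ell^{3/2})$. With $A=Db(\xi_{s_0})$, Taylor's formula yields

$$z_{s_1}=\int_{s_0}^{s_1}\big(b(\xi'_s)-b(\xi_s)\big)ds=A\int_{s_0}^{s_1}(W'_s-W_s)\,ds+O(d^3\ell^2).$$

The last integral equals $(\ell^3/6)^{1/2}\zeta$, where $\zeta$ is a standard Gaussian vector independent of the past at time $s_0$.

Since $\|A\|_{\rm HS}\le B^{5/2}$, we have $|A\zeta|\le B^3/2$ with probability at least $1-4/B$. By Lemma 2(ii), at $\xi_{s_0}$ the matrix $JA=\nabla^2\Phi(F)J+O(B^{-4})$ has $m$ singular values that are all at least $1/4$. As $m\to\infty$, we get $|JA\zeta|\ge2$ with probability $1-o(1)$. Also $\|J(\xi_{s_1})-J(\xi_{s_0})\|=O(d\sqrt\ell)$. Consequently, with probability $1-o(1)$,

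$$\sigma>s_1,\qquad |z_{s_1}|<r,\qquad |v_{s_1}|\ge\ell^2,\qquad |z_{s_1}|\le B^3|v_{s_1}|.\tag{10}$$

*Step 3: amplification.* Condition on the past at time $s_1$ and assume (10). Let $\tau$ be the first time $s\ge s_1$ at which

$$s=\sigma,\qquad\text{or}\qquad |z_s|=r,\qquad\text{or}\qquad |z_s|=e^2B^3|v_s|.$$

After $s_1$ the two noises agree, so $z$ is differentiable and never vanishes. On $[s_1,\tau]$, Lemma 2 gives

$$\big|\dot z-J^\top\nabla^2\Phi(Y)v\big|\le(B^{-4}+M^2r)|z|\le2B^{-4}|z|.\tag{11}$$

The drift of $v$ is $(\mathcal GJ)z+J\dot z=-v/2+\nabla^2\Phi(Y)v+O(B^{-4}|z|)$. Since $|z|\le e^2B^3|v|$ and $\eta\le1/B$, we obtain

$$\begin{aligned}dY&=\big(\nabla U(Y)+O(B^{-1/2})\big)ds+J\,dW,\\ dv&=\big(\nabla^2U(Y)v+O(|v|/B)\big)ds+D^2F[z,dW].\end{aligned}$$

Here $\|JJ^\top-\mathrm{Id}\|\le B^{-4}$ and $\|D^2F[z,\cdot]\|=O(|v|/B)$.

By Itô's formula and (4), the drift of $\Psi_s=\Psi(Y_s,v_s)$ differs from the left side of (5) by $O(mQB^{-1/2}\Psi_s)=O(Q^{-2}\Psi_s)$. It is therefore at most $-\Psi_s/(2Q)$. So $e^{(s-s_1)/(2Q)}\Psi_s$, stopped at $\tau$, is a non-negative supermartingale.

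By (10), $\Psi_{s_1}\le2\ell^{-2\alpha}\le2e^{S/(8Q)}$. On $\{\tau>S\}$ we have $|v_S|\le1$, so $\Psi_S\ge1/2$. Since $S-s_1\ge S/2$,

$$\mathbb P(\tau>S)\le4e^{-S/(8Q)}=o(1).$$

It remains to exclude the third way of stopping. Let $\Xi=|z|^\alpha\Psi$. By (11), its drift is at most

$$\Xi\,\Big(\alpha\frac{|v|}{|z|}+2\alpha B^{-4}-\frac1{2Q}\Big).$$

This is negative when $|z|\ge B^3|v|$. Otherwise $\Xi\le2B^{3\alpha}$, and the drift is at most $4\alpha B^{3\alpha}$ because $|v|\le2|z|$. Hence

$$\mathbb E\,\Xi_{\tau\wedge S}\le(2+4\alpha S)B^{3\alpha}.$$

When $|z|=e^2B^3|v|$, we have $\Xi\ge\frac12d^2B^{3\alpha}$. The probability of stopping in this way by time $S$ is thus at most $(4+8\alpha S)/d^2=o(1)$.

*Step 4: conclusion.* By Steps 1–3, with probability $1-o(1)$ we have $\tau\le S$, $|z_\tau|=r$ and $|v_\tau|\ge r/(e^2B^3)$.

Monotonicity of $P$ gives $\langle z,\dot z\rangle\ge-|z|^2/\nu$ at all times after $s_1$. So $|z_S|\ge e^{-T}r$, which is the first claim.

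By (11), $|\dot z_\tau|\ge|v_\tau|/4-2B^{-4}r\ge2r^2$. At time $\tau/\nu$ we have $P(L')-P(L)=\sqrt\nu\,\dot z_\tau+z_\tau/\sqrt\nu$, whose norm is at least $r^2\sqrt\nu$. This is the second claim. □

**Proof of Theorem 1** Split $\mathbb R^p$ into $k=\lfloor p/d\rfloor\ge p/(2d)$ blocks of size $d$ and a remainder. Put

$$H(w)=\sum_{i=1}^kH_d(w^{(i)})+|w^{\rm rem}|^2,\qquad l_0=(x_0,\dots,x_0,0).$$

By Lemma 4, (**H.1**)–(**H.3**) hold with $K=d$. Resample the bridge of the $p$-dimensional Brownian motion over $\mathcal I$. Proposition 1 applies to each block.

Take a method of cost at most $N/4$, and run it on $W$ and on $W'$ with the same seed. Let $\mathcal A$ be the event that the first run makes no observation in the interior of $\mathcal I$. That run is independent of $\mathcal I$, so $\mathbb P(\mathcal A)\ge3/4$. On $\mathcal A$, induction on the observations shows that the two runs coincide.

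Both runs have the same mean error. By the triangle and Cauchy–Schwarz inequalities,

$$2\,\mathbb E|\widehat L-L(T)|\ge\mathbb E\big[|L(T)-L'(T)|;\mathcal A\big]\ge\frac1{\sqrt k}\sum_{i=1}^k\mathbb E\big[|L^{(i)}(T)-L'^{(i)}(T)|;\mathcal A\big]\ge\frac{e^{-T}r\sqrt k}{2\sqrt\nu}.$$

The last step holds because $\mathcal A$ meets each event of Proposition 1 with probability at least $1/2$. The same argument, applied to the first block, gives

$$2\,\mathbb E\sup_{t\le T}|\widehat P(t)-P(L(t))|\ge r^2\sqrt\nu/2.$$

The quantities $\alpha$, $Q$, $1/r$ and $d/\nu$ are at most fixed powers of $\log d$. Both claims follow for $c_1$ large enough. □

**Proof of Theorem 2** We may assume that $V$ is smooth. Indeed, convolution with a smooth symmetric probability density of small support preserves the monotonicity of $P$. It also preserves the bounds $0\le V(x)\le C(|x|^2+p)$ and $|\psi(x)|\le C(|x|+\sqrt p)$. These are the only properties used for the probability bound. By (**H.2**), the mollified solutions and Euler schemes converge almost surely and uniformly to the original ones, and Fatou's lemma transfers the bound.

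Fix $q\ge p$. Let $\tau$ be the minimum of $T$ and the first time at which $|W|=C\sqrt q$, with $C$ so large that $\mathbb P(\tau<T)\le e^{-q}$. By (3), the processes $L,L^\delta$ and their drifts are $O(\sqrt q)$ on $[0,\tau]$.

For $\theta\in[0,1]$, set $L_\theta=L+\theta(L^\delta-L)$. The matrix $DP$ is symmetric and positive semidefinite, so $\|DP\|\le\operatorname{div}P$. Gronwall's lemma gives $\sup_{t\le\tau}|L^\delta-L|\le e^AR$, where

$$A=\int_0^1\!\!\int_0^\tau\operatorname{div}P(L_\theta(t))\,dt\,d\theta,\qquad R=\int_0^\tau|\psi(L^\delta(t))-\psi(L^\delta(\underline t))|\,dt .$$

We have $\frac12\Delta V=p-\operatorname{div}P$. Apply Itô's formula to $V(L_\theta)$ and integrate over $\theta$. This bounds $A$ by $Cq$ plus the terminal value of a continuous martingale with quadratic variation at most $Cq$. By the exponential martingale inequality, $\mathbb P(A>Cq)\le e^{-q}$ for a larger $C$.

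To bound $R$, first consider $X=l_0+W$. Gaussian integration by parts gives

$$\mathbb E\operatorname{div}P(x+W(s))=s^{-1}\,\mathbb E\langle P(x+W(s)),W(s)\rangle\le C(|x|+\sqrt p)\sqrt{p/s}.$$

Condition on the increment $X(t)-X(\underline t)$ and integrate $\|DP\|\le\operatorname{div}P$ along it. For $t\ge\delta$, this yields

$$\mathbb E|\psi(X(t))-\psi(X(\underline t))|\le Cp^{3/2}\sqrt{\delta/\underline t}.$$

The first cell contributes $O(\delta\sqrt p)$ to the time integral. So the integral over $[0,T]$ has mean at most $Cp^{3/2}\sqrt\delta$.

By Girsanov's theorem, there is a probability $\mathbb P^*$ under which $L^\delta$ agrees with a Brownian motion up to $\tau$, and $\mathbb E^*(d\mathbb P/d\mathbb P^*)^2\le e^{Cq}$. The Cauchy–Schwarz and Markov inequalities give, for $y>0$,

$$\mathbb P(R>y)\le e^{Cq}\big(Cp^{3/2}\sqrt\delta/y\big)^{1/2}.$$

This is at most $e^{-q}$ for $y=e^{C'q}\sqrt\delta$ with $C'$ large. Adding the three failure probabilities proves the first claim.

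By (3), $\mathbb E\,\mathcal E^2\le Cp$. Therefore

$$\mathbb E\,\mathcal E\le e^{Cq}\sqrt\delta+C\sqrt p\,e^{-q/2}.$$

Taking $q=p+\log(1/\delta)/(4C)$ and enlarging $C$ proves the second claim.

Under (**H.3**), $\psi$ is $(K+1)$-Lipschitz, and $\mathbb E|L^\delta(t)-L^\delta(\underline t)|\le C\sqrt{p\delta}$. The third claim follows from Gronwall's lemma. □

**Proof of Corollary 1** For $d$ large, the error in Theorem 1(i) exceeds $\sqrt p/d^2$, which gives the lower bound. For the upper bound, run the Euler scheme with $\delta=e^{-C'd}$ and $C'$ large. Its cost is $\lceil T/\delta\rceil$. Apply the third bound of Theorem 2 if $K\le p$, and the second if $K>p$. □
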